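# Learning to Buy at Posted Prices: The Minimax Regret of Budget-Constrained Dynamic Procurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer with budget $B$ posts prices to $T$ sequential sellers, sees only whether each offer is accepted, and wants to buy as many items as possible. Seller costs are drawn from an unknown distribution on $[0,1]$. The best known regret bound for general budgets is $\widetilde O(T/B^{1/4})$, and the optimal rate has remained open. We determine it for every budget, up to absolute constants. With $s=T-B\ge1$, it is
$$\min\{s,\ s^{2/3}\log^{1/3}(eT/s)\}.$$
We also give a policy with regret $O(\mathrm{OPT}^{2/3})$ on every instance, and extend the analysis to several tasks and budgets. The method measures errors against purchases when the budget is scarce and against refusals when it is ample. For a buyer, the results show that the budget should determine which prices are tested and which responses are counted as evidence.

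## 1. Introduction

Crowdsourcing requesters, data buyers, and incentive programs commonly acquire supply through take-it-or-leave-it offers. They have a fixed budget and a limited stream of potential sellers, and they rarely know the supply curve in advance. A generous offer wastes money, while a low offer wastes a seller. Each response reveals only whether one private cost was below one price.

This problem is known as *dynamic procurement* (Badanidiyuru et al. 2012) and is one of the motivating applications of bandits with knapsacks. Badanidiyuru et al. (2018) proved a regret bound of $\widetilde O(T/B^{1/4})$ for it, with no matching lower bound. Application-specific lower bounds and price discretization under several budgets are among the questions they left open. To our knowledge, their bound remains the best one for general budgets. It is never below $T^{3/4}$ and can exceed the optimal reward itself.

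The difficulty is that the problem has no fixed price scale. With a small budget, one purchase at a high price can cost as much as thousands of purchases at a low price. With a large budget, almost every seller should accept, and very small discounts matter.

Our use of purchases and refusals echoes an idea from first-price bidding. Hu et al. (2026), building on Wen et al. (2025), represent bids by allocation–payment pairs and write the Lagrangian in two equivalent forms. Value uncertainty is weighted by the probability of winning in one form and by the probability of losing in the other. The constraint determines which form is useful. We draw an analogous distinction for the errors made in estimating and discretizing a supply curve.

**Our Contributions.** We establish three results.

- **The minimax regret for every budget.** We prove matching upper and lower bounds with no regularity assumption on costs. The rate is $\Theta(T^{2/3})$ for all $0<B\le T/2$. As $B$ approaches $T$, the shortfall $T-B$ replaces the horizon and an unavoidable logarithmic factor appears.

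- **Regret that scales with the optimum.** A policy that knows only $T$ and $B$ has regret $O(\mathrm{OPT}^{2/3})$, and this order is optimal. For uniform costs and $B=\sqrt T$, the optimum is of order $T^{3/4}$. The earlier bound is then $\widetilde O(T^{7/8})$, and ours is $O(\sqrt T)$.

- **Several tasks and budgets.** When each offer names one of $d$ tasks and payments are subject to $r$ overlapping budgets, the regret is $O((d\log(er))^{1/3}T^{2/3})$, whatever the sizes of the budgets. The dependence on $d$ and $T$ is optimal.

### 1.1. Related Work

**Posted-Price Procurement:** Badanidiyuru et al. (2012) obtain constant-factor guarantees. Singla and Krause (2013) bound regret against the best fixed price in a finite grid. Badanidiyuru et al. (2018) compete with the best dynamic policy, as we do, and introduce a mesh that is uniform in the reciprocal of the price. The upper parts of our grids use that idea.

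**Learning with Resource Constraints:** Our planning step is the optimistic linear program of Agrawal and Devanur (2014). Our bonuses avoid logarithmic losses by tolerating small failures of optimism, as in MOSS (Audibert and Bubeck 2009). Recent work also studies satisficing benchmarks (Feng et al. 2026) and budget pacing (Braverman et al. 2026).

**Pricing and Bidding with Binary Feedback:** The exponent $2/3$ is known for selling with unlimited supply (Kleinberg and Leighton 2003) and limited supply (Babaioff et al. 2015). Our lower bounds adapt the hidden-price construction of the former and the dilution argument of the latter. Hu et al. (2026) obtain $\widetilde O(T^{2/3})$ regret for first-price bidding with unknown values, assuming a Lipschitz distribution and a budget proportional to $T$. Our values are known, but we make neither assumption.

### 1.2. Roadmap

Section 2 gives the model. Section 3 constructs two supply estimators, and Section 4 combines them with two price grids. Section 5 states the guarantees, and Section 6 concludes. Complete proofs are in the Electronic Companion.

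## 2. Problem Formulation

*Notation.* We write $x_+=\max\{x,0\}$ and use natural logarithms. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences.

In each of $T$ rounds, the buyer either passes or posts a price $p_t\ge0$ that its remaining budget can cover. The seller has a private cost $c_t$. The buyer observes $o_t=\mathbf 1\{c_t\le p_t\}$ and pays $p_to_t$, with $o_t=0$ after a pass. The initial budget is $B>0$. Write $\rho=B/T$ and $A=\sum_t o_t$.

**Assumption 2.1 (Stationary sellers).** Costs are i.i.d. in $[0,\infty]$ with unknown distribution function $F$.

**Assumption 2.2 (Bounded costs).** $F(1)=1$.

The first assumption is maintained throughout. The second gives the standard model and is used only where stated. Under it, any price above one can be lowered to one without changing the response, so our results also hold when prices must lie in $[0,1]$.

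*Benchmark and regret.* Let $\mathrm{OPT}$ be the supremum of $\mathbb E A$ over policies that know $F$. The regret of a policy is $\mathrm{OPT}-\mathbb EA$. The minimax regret $R^*(T,B)$ is the infimum over policies of the supremum of regret over all $F$ satisfying Assumption 2.2.

*Convexification.* A *mixture* puts weights $x_i\ge0$, with $\sum_i x_i\le1$, on finitely many prices $p_i$. Its *value* is $\sum_i x_iF(p_i)$. It is *feasible* if $\sum_i x_ip_iF(p_i)\le\rho$. Let $q$ be the supremum of feasible values, and set $\mathrm{LP}=Tq$.

**Fact 2.1.** We have $\mathrm{LP}-2-2\sqrt{\mathrm{LP}}\le\mathrm{OPT}\le\mathrm{LP}$. Moreover, for every $p>0$,
$$\min\{F(p),\rho/p\}\le q\le F(p)+\rho/p.\tag{1}$$

Our upper bounds hold against $\mathrm{LP}$, and our lower bounds hold against $\mathrm{OPT}$.

## 3. Learning the Supply Curve: Estimation from Purchases and Refusals

### 3.1. Estimation Target and Index Abstraction

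Fix a price. Its successive responses $z_1,z_2,\ldots$ are i.i.d. with mean $f$. We allow $z_l\in[0,1]$ for use in Section 5.4. Define
$$S_n=\sum_{l\le n}z_l,\qquad R_n=n-S_n,\qquad D_n=S_n-nf.$$
Throughout Sections 3 and 4, $\varepsilon=1/J$ for an integer $J\ge8$, and $n_0\ge1$ is an integer.

**Abstraction 3.1 (Supply index).** A sequence $U(n)\in(0,1]$, computed from the first $n$ responses, is an index with *rate* $\gamma$ and *overhead* $\eta$ if the following hold.

(a) $\mathbb E\sup_{n\ge0}(f-U(n))_+\le C\varepsilon\gamma$.

(b) There is a random variable $\Xi$ with $\mathbb E\Xi\le C/\varepsilon$ such that, for all $n\ge0$,
$$\sum_{l=n_0}^{n}(U(l)-f)_++\max_{0\le l\le n}|D_l|\le\Xi+C\varepsilon(\gamma+\eta)n.$$

Property (a) limits underestimation. Property (b) limits cumulative overestimation.

### 3.2. Purchase-Based and Refusal-Based Indices

Let $b(w)=\varepsilon^{-1/2}(\varepsilon^{-2/3}+w)^{1/4}$. Set $U^0(0)=U^1(0)=1$ and
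$$U^0(n)=\min\Big\{1,\frac{S_n+b(S_n)}n\Big\},\qquad U^1(n)=\min\Big\{1,\frac{S_n+b(R_n)}n\Big\}.$$
The indices differ only in which responses determine the bonus.

**Lemma 3.1 (Two valid indices).** The index $U^0$ has rate $f$ and overhead $1/n_0$. The index $U^1$ has rate $1-f$ and overhead zero.

## 4. Constraint-Aware Learning for Budgeted Procurement

### 4.1. Allocation–Payment Representation and Two Price Grids

A mixture matters only through its purchase and payment rates. Because $F$ is nondecreasing, any purchase rate $y\le xF(p)$ can be obtained at a price $p'\ge p$ with weight at most $x$. We call this operation *thinning*. It lets us round prices upward while controlling spending.

Given a guess $N\in[1,T]$ of the number of purchases, define
$$\mathcal P^0=\Big\{\frac BN\cdot\frac{k}{J-k}:k=1,\ldots,J-1\Big\}.$$

**Lemma 4.1 (Purchase grid).** For every feasible mixture of value $v$, there is a feasible mixture on $\mathcal P^0$ whose value $v^*$ satisfies
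$$T(v-v^*)\le\varepsilon N(1+Tv/N)^2.$$

Given a bound $m\in(0,1/2]$ on the fraction of sellers missed, let $t_j=\min\{1,m((1+\varepsilon)^j-1)\}$ for $j\ge0$. Define
$$\mathcal P^1=\{\rho(1\pm t_j):j\ge0\}\cup\{\rho(1+J/l):l=1,\ldots,J\}.$$
This grid is finest near the per-round budget $\rho$. It has at most $C\varepsilon^{-1}\log(e/m)$ points.

**Lemma 4.2 (Refusal grid).** For every feasible mixture of value $v\ge1-m$, there is a feasible mixture on $\mathcal P^1$ of value at least $v-18\varepsilon m$.

### 4.2. The Algorithm and Account Updates

Each price receives an allowance of offers and an allowance of purchases. An estimation error at an expensive price therefore cannot consume money reserved for cheaper prices. A planning step may produce no offers or several.

**Algorithm 1 (Optimistic procurement with separate accounts).**

*Input:* prices $p_1,\ldots,p_K$, an index $U$, and $n_0$.

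1. For each $k$, set the offer allowance $X_k=n_0$, the purchase allowance $Y_k=0$, the offer count $n_k=0$, and the purchase count $A_k=0$.
2. Repeat the following for $T'=(T-Kn_0)_+$ planning steps.
   - Let $U_k$ be the current index of price $k$. Maximize $\sum_kx_kU_k$ subject to $x\ge0$, $\sum_kx_k\le1$, and $\sum_kx_kp_kU_k\le\rho$.
   - Add $x_k$ to $X_k$ and $x_kU_k$ to $Y_k$.
   - For each $k$, while $n_k+1\le X_k$ and $A_k+1\le Y_k$, post $p_k$ to the next seller and update $n_k$ and $A_k$.
3. Pass on all remaining sellers.

**Lemma 4.3 (Regret on a grid).** Algorithm 1 always respects the horizon and the budget. Suppose the index of price $k$ has rate $\gamma_k$ and overhead $\eta$. Then every feasible grid mixture $x^*$ of value $v^*$ satisfies
$$Tv^*-\mathbb EA\le Kn_0v^*+C\Big\{\frac K\varepsilon+\varepsilon T\Big(\eta+\sum_kx_k^*\gamma_k\Big)+\varepsilon\sum_k\gamma_k\mathbb En_k\Big\},\tag{2}$$
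where $n_k$ is the final offer count.

Neither the prices nor the budget appears on the right side of (2).

## 5. Regret Guarantees and Instantiations

### 5.1. Regret under an Arbitrary Budget

The *purchase instantiation* with guess $N$ uses $\mathcal P^0$ and $U^0$, with $J=\max\{8,\lceil N^{1/3}\rceil\}$ and $n_0=\lceil T/N\rceil$.

A short pilot supplies the guess. For $j=0,1,\ldots$ with $2^{j+2}\le T$, post $2^j\rho$ to at most $2^j$ sellers, ending the pilot at the first acceptance. Let $\hat\jmath$ be the last level begun. Pass until round $2^{\hat\jmath+1}$ ends. Then run the purchase instantiation with horizon $T_1=T-2^{\hat\jmath+1}$, budget $\rho T_1$, and guess $N=T_12^{-\hat\jmath}$. If $T<4$, always pass.

**Theorem 5.1 (Regret relative to the optimum).** For every $T$, $B$, and $F$, this policy satisfies $\mathrm{LP}-\mathbb EA\le C\,\mathrm{LP}^{2/3}$. Its regret is at most $C\,\mathrm{OPT}^{2/3}$.

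*Proof sketch.* With $\gamma_k=F(p_k)$, the sums in (2) count purchases. This gives a loss of $CN^{2/3}(1+\mathrm{LP}/N)^2$. The pilot's guess has light enough tails to average this bound.

### 5.2. Regret under an Ample Budget

Let $s=T-B$ and $L=\log(eT/s)$. If $s<L$, post price one for as long as the budget allows. Otherwise, use $\mathcal P^1$ and $U^1$, with
$$m=s/T,\qquad n_0=1,\qquad J=\max\{J_0,\lceil(s/L)^{1/3}\rceil\},$$
where $J_0$ is a sufficiently large absolute integer.

**Theorem 5.2 (Regret relative to the shortfall).** Under Assumption 2.2, if $T/2\le B\le T-1$, this policy satisfies
$$\mathrm{LP}-\mathbb EA\le C\min\{s,\ s^{2/3}L^{1/3}\}.$$

*Proof sketch.* The sums in (2) now count refusals. The algorithm's expected number of refusals is at most $s$ plus its own loss. Absorbing the latter leaves $C(\varepsilon s+L/\varepsilon^2)$.

### 5.3. Lower Bounds and the Minimax Rate

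**Theorem 5.3 (Lower bound).** Let $M$ be an integer with $1\le M\le T/2$. For every $B>0$ and every policy, some cost distribution on $[0,B/(T-M)]$ forces regret at least
$$\frac1{320}\min\{M,\ M^{2/3}\log^{1/3}(T/M)\}-\frac12.$$

*Proof sketch.* The buyer must save money relative to paying the highest cost in every round. We construct about $\varepsilon^{-1}\log(T/M)$ discounts that save equal amounts per refusal, and improve one of them by a factor $1+\varepsilon$. Testing a discount takes order $\varepsilon^{-2}$ refusals, but the buyer can afford only order $M$ refusals in total.

**Corollary 5.1 (Minimax regret of dynamic procurement).** For all $0<B\le T-1$, with $s=T-B$,
$$c\min\{s,s^{2/3}\log^{1/3}(eT/s)\}\le1+R^*(T,B)\le C\min\{s,s^{2/3}\log^{1/3}(eT/s)\}.$$

For $B>T-1$, posting price one has regret at most one, so all budgets are covered.

**Corollary 5.2 (Optimality of Theorem 5.1).** Under Assumption 2.1 alone, for every $B>0$, every integer $2\le N\le T$, and every policy, some instance has $\mathrm{OPT}\le N$ and regret at least $cN^{2/3}-C\sqrt N$.

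### 5.4. Regret under Multiple Budgets

Suppose each offer names one task $j\in\{1,\ldots,d\}$ and a price $p$. Sellers remain i.i.d., and a seller supplies a quantity $z\in[0,1]$ whose mean $F_j(p)$ is nondecreasing in $p$. The buyer pays $pz$ and earns $w_jz$, where $w_j\in[0,1]$ is known.

Each of $r$ budgets $B_1,\ldots,B_r>0$ caps the total payment on a subset of tasks. Every task belongs to at least one subset. An offer is allowed if the buyer could pay for $z=1$.

**Theorem 5.4 (Several tasks and budgets).** There is a policy with regret at most $C(d\log(er))^{1/3}T^{2/3}$. For $d\le T$ and $T\ge2$, every policy has worst-case regret at least $cd^{1/3}T^{2/3}-1/2$, already with unit values and one budget of any size.

Rescaling quantities gives regret $O(QT^{2/3})$ for one task when each seller can supply up to $Q$ units.

## 6. Conclusion

We have determined the minimax regret of dynamic procurement for every budget. The upper bounds measure estimation and rounding errors against purchases or refusals, as the budget dictates. The logarithm in the ample-budget regime counts the scales at which a useful discount can hide.

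For a buyer, a small budget need not make learning more costly, provided that prices are spaced on the right scale and each price spends only its own allowance. Our multi-budget result concerns one task per offer. Menus from which sellers choose among tasks are not covered and remain a natural next question.

# Electronic Companion

## EC.1. Auxiliary Estimation Results

### EC.1.1. Proof of Lemma 3.1

Put $b_0=b(0)=\varepsilon^{-2/3}\ge4$. The function $b$ is increasing and $1/4$-Lipschitz on $[0,\infty)$, and
$$\varepsilon^{-1/2}w^{1/4}\le b(w)\le b_0+\varepsilon^{-1/2}w^{1/4}.$$
Let $\gamma=f$ for $U^0$ and $\gamma=1-f$ for $U^1$. The count inside the bonus differs from $\gamma l$ by $|D_l|$. Hence, for $l\ge1$,
$$(f-U(l))_+\le\frac{(\frac54|D_l|-b(\gamma l))_+}{l},\qquad (U(l)-f)_+\le\frac{\frac54|D_l|+b(\gamma l)}l.\tag{3}$$
Since $\log y\le2\log(1/\varepsilon)+\varepsilon^2y$, we also have
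$$b_0(1+\log y)\le C/\varepsilon+\varepsilon y\qquad(y\ge1).\tag{4}$$
If $\gamma=0$, the responses are constant, and either $U^1\equiv f=1$ or $f=0$ and $U^0(l)\le b_0/l$. The claims then follow from (4). Assume $\gamma>0$.

**Maximal inequalities.** Each response has variance at most $f(1-f)\le\gamma$. Thus $\mathbb Ee^{\pm\lambda(z_l-f)}\le e^{\lambda^2\gamma}$ for $0<\lambda\le1$. Ville's inequality gives
$$\Pr\Big(\sup_l\,(|D_l|-\lambda\gamma l)\ge y\Big)\le2e^{-\lambda y}.\tag{5}$$
For $W\ge1$, let $H_W=\max\{|D_l|:\gamma l\le W\}$. Taking $\lambda=W^{-1/2}$ and integrating yields
$$\mathbb E(H_W-y)_+\le2e\sqrt W\,e^{-y/\sqrt W}\qquad(y\ge0).\tag{6}$$
For $W$ a power of two, call the indices with $W/2<\gamma l\le W$ *block $W$*, and write $u=\varepsilon^2W$.

**Property (a).** On a block $W\ge2$, we have $\frac45b(\gamma l)\ge\frac12\sqrt W\,u^{-1/4}$ and $1/l\le2\gamma/W$. By (3) and (6), the expected maximum underestimation on the block is at most
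$$C\varepsilon\gamma\,u^{-1/2}\exp(-u^{-1/4}/2).$$
Summing over the dyadic progression of $u$ gives $C\varepsilon\gamma$.

Now consider $\gamma l\le1$. The index $U^0$ does not underestimate there, because $b_0/l\ge f$. For $U^1$, underestimation is at most $(R_l-b_0)_+/l$. On a block $W\le1$, let $R=R_{\lfloor W/\gamma\rfloor}$ and $\lambda=\log(e/W)\ge1$. Then
$$\mathbb E(R-b_0)_+\le\mathbb Ee^{\lambda(R-b_0)}\le e^{W(e^\lambda-1)}(W/e)^{b_0}\le e^eW^2e^{-b_0}.$$
The block contributes at most $C\gamma We^{-b_0}$. These contributions sum to $C\gamma e^{-b_0}\le C\varepsilon\gamma$.

**Property (b).** Define
$$\Xi_1=\sup_l(|D_l|-\varepsilon\gamma l)_+,\qquad \Xi_2=\sum_{l\ge1}\frac{(|D_l|-\varepsilon\gamma l)_+}l.$$
By (5), $\mathbb E\Xi_1\le2/\varepsilon$. Since $\mathbb E|D_l|\le2\gamma l$, the terms with $\gamma l\le1$ contribute at most two to $\mathbb E\Xi_2$. Within a block $W\ge2$, the reciprocals $1/l$ sum to at most two. By (6), the block contributes at most $C\varepsilon^{-1}\sqrt u\,e^{-\sqrt u/2}$. Therefore $\mathbb E\Xi_2\le C/\varepsilon$. For every $n$,
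$$\max_{l\le n}|D_l|\le\Xi_1+\varepsilon\gamma n,\qquad\sum_{l=1}^n\frac{|D_l|}l\le\Xi_2+\varepsilon\gamma n.$$
The growing part of the bonus satisfies, by the AM–GM inequality,
$$\sum_{l=1}^n\frac{\varepsilon^{-1/2}(\gamma l)^{1/4}}l\le4\varepsilon^{-1/2}(\gamma n)^{1/4}\le\frac3\varepsilon+\varepsilon\gamma n.$$

It remains to sum $b_0/l$. For $U^0$, (4) bounds the sum from $n_0$ to $n$ by $C/\varepsilon+\varepsilon n/n_0$. For $U^1$, use $(U^1(l)-f)_+\le\gamma$ in place of (3) when $\gamma l\le1$. Those terms total at most one. By (4), the remaining terms $b_0/l$ total at most $C/\varepsilon+\varepsilon\gamma n$. Taking $\Xi=\Xi_1+\frac54\Xi_2+C/\varepsilon$ proves (b). ∎

## EC.2. Auxiliary Optimization and Online-Learning Results

### EC.2.1. Proof of Fact 2.1

The expected per-round purchases and payments of any policy lie in the convex hull of $(0,0)$ and the points $(F(p),pF(p))$. The payment coordinate is at most $\rho$, so $\mathrm{OPT}\le\mathrm{LP}$.

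On any finite set of prices, a basic optimal mixture uses at most two prices. Put $y_i=Tx_iF(p_i)$. Post $p_i$ for at most $\lfloor Tx_i\rfloor$ rounds, stopping after $\lfloor y_i\rfloor$ purchases. This is feasible. By the binomial variance bound, it buys at least $y_i-1-\sqrt{y_i}$ items in expectation at price $i$. Summing and taking a supremum gives the lower bound on $\mathrm{OPT}$.

Thinning the single price $p$ gives the left side of (1). For the right side, prices at most $p$ contribute at most $F(p)$ to the value, and higher prices contribute at most $\rho/p$. ∎

### EC.2.2. Proof of Lemma 4.1

Let $\nu=N/T$ and $\pi=B/N=\rho/\nu$. For each price in the mixture, define
$$y_i=x_iF(p_i),\qquad a_i=\frac{p_i}{p_i+\pi},\qquad W_i=y_i(1+p_i/\pi).$$
Its purchase rate is $W_i(1-a_i)$ and its payment rate is $\pi W_ia_i$. Also $\sum_iW_i\le v+\nu$.

Round $a_i$ up to the nearest positive multiple $a_i'$ of $\varepsilon$. If $a_i'=1$, discard the price. Otherwise, use thinning to buy at rate $W_i(1-a_i')$ at the grid price $\pi a_i'/(1-a_i')\ge p_i$.

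The value falls by at most $\varepsilon(v+\nu)$. Spending is at most $\rho\{1+\varepsilon(1+v/\nu)\}$. Dividing all weights by the factor in braces restores feasibility and loses at most $\varepsilon v(1+v/\nu)$. The total loss is at most $\varepsilon\nu(1+v/\nu)^2$. ∎

### EC.2.3. Proof of Lemma 4.2

Choose monetary units so that $\rho=1$. Include passing as an action with price zero and acceptance probability zero, so that the weights sum to one. Let $\langle\cdot\rangle$ denote averaging under the mixture, $f$ the acceptance probability, and $\delta=p-1$. Put $\mu=\langle1-f\rangle=1-v\le m$. Feasibility reads
$$\langle\delta f\rangle\le\mu.$$
Because $p$ and $f$ are similarly ordered, $\langle p\rangle\langle f\rangle\le\langle pf\rangle\le1$. Consequently,
$$\langle p\rangle\le2,\qquad\langle p(1-f)\rangle\le\langle p\rangle\mu\le2m.\tag{7}$$

For $\delta\le J$, let $1+\delta'$ be the smallest grid price at least $p$. For $\delta>J$, the price is discarded and we read $\theta\delta'$ below as zero. We choose $\theta\in[0,1]$ so that
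$$\theta\delta'\le(1-\varepsilon)\delta+\varepsilon m,\qquad1-\theta\le2\varepsilon p.\tag{8}$$

- If $|\delta|\le1$, then $\delta'\le\delta+\varepsilon(|\delta|+m)$. Take $\theta=1$ for $\delta\le0$ and $\theta=1-2\varepsilon$ for $\delta>0$.
- If $1<\delta\le J$, then $\delta/\delta'\ge1-\varepsilon\delta$. Take $\theta=(1-\varepsilon)\delta/\delta'$.
- If $\delta>J$, take $\theta=0$.

Multiply each weight by $a\theta$, where $a=1/\langle\theta\rangle$. By (7) and (8), $\langle\theta\rangle\ge1-4\varepsilon$, so $a\le1+8\varepsilon\le2$. Use the rounded prices, thinning each to its original acceptance probability $f$. The new value is
$$1-a\langle\theta(1-f)\rangle\ge1-a\mu\ge v-8\varepsilon m.$$
The new spending minus one is
$$a\langle\theta\delta'f-\theta(1-f)\rangle\le a\big\{(1-\varepsilon)\mu+\varepsilon m-\mu+\langle(1-\theta)(1-f)\rangle\big\}\le10\varepsilon m,$$
again by (7) and (8). Dividing all weights by $1+10\varepsilon m$ restores feasibility and loses at most $10\varepsilon m$. ∎

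### EC.2.4. Proof of Lemma 4.3

**Feasibility.** If $T'=0$, no offer is made. Otherwise $\sum_kn_k\le\sum_kX_k\le T$. Also $\sum_kp_kY_k\le T'\rho\le B$, and every offer is covered by its purchase allowance.

We may realize the process by giving each price its own i.i.d. response sequence, with mean $f_k=F(p_k)$.

**Planned purchases.** Let $\Delta_k=\sup_n(f_k-U_k(n))_+$. At every step, the weights $x_k^*\min\{1,f_k/U_k\}$ are feasible for the planning problem. Their objective value is $\sum_kx_k^*\min\{U_k,f_k\}$. Hence the final allowances satisfy
$$\sum_kY_k\ge T'v^*-T\sum_kx_k^*\Delta_k.\tag{9}$$

**Unused allowances.** Fix a price and drop its subscript. Let $X(t)$, $Y(t)$, and $n(t)$ denote values at the end of step $t$, and write $n=n(T')$. We claim that
$$Y(T')-S_n\le3+2\sum_{l=n_0}^n(U(l)-f)_++2\max_{l\le n}|D_l|.\tag{10}$$

Let $\sigma$ be the last step with $Y(\sigma)<S_{n(\sigma)}+1$. Step zero has this property. If $\sigma=T'$, the claim is immediate. Otherwise, at every step $t>\sigma$ the offer allowance ends the inner loop, so
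$$n(t)=\lfloor X(t)\rfloor\ge n_0.$$
A step adds at most one to $Y$, which gives $Y(\sigma+1)\le S_{n(\sigma+1)}+2$.

Each step $t\ge\sigma+2$ uses the index $U(\lfloor X(t-1)\rfloor)$. The steps with $\lfloor X(t-1)\rfloor=l$ add at most two to $X$ in total. Therefore
$$Y(T')-Y(\sigma+1)\le f\{n-n(\sigma+1)+1\}+2\sum_{l=n_0}^n(U(l)-f)_+.$$
Finally, $f\{n-n(\sigma+1)\}\le S_n-S_{n(\sigma+1)}+2\max_{l\le n}|D_l|$. Adding these bounds proves (10).

Subtract (10), summed over prices, from (9). Take expectations and apply Abstraction 3.1. Since $\sum_kn_k\le T$ and $T-T'\le Kn_0$, this gives (2). ∎

## EC.3. Main Theorem Proofs

### EC.3.1. Proof of Theorem 5.1

**A fixed guess.** In the purchase instantiation, $K<J\le CN^{1/3}$, $\varepsilon\le N^{-1/3}$, $n_0\le2T/N$, and $T\eta\le N$. Each offer is chosen before its response, so
$$\sum_kf_k\mathbb En_k=\mathbb EA\le\mathrm{LP}.$$
Also $T\sum_kx_k^*f_k\le\mathrm{LP}$. Apply Lemmas 4.1 and 4.3 to mixtures with values tending to $q$. We obtain
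$$\mathrm{LP}-\mathbb EA\le CN^{2/3}(1+\mathrm{LP}/N)^2.\tag{11}$$

**The pilot.** The pilot uses fewer than $2^{\hat\jmath+1}\le T/2$ sellers and spends at most $2^{\hat\jmath}\rho$. The continuation is therefore feasible, its guess lies in $[1,T_1]$, and its per-round benchmark is still $q$.

If $\mathrm{LP}<8$, the first claim is trivial. Otherwise, put $G=2^{\hat\jmath}q$. Applying (11) conditionally on the pilot gives
$$\mathrm{LP}-\mathbb EA\le2\mathbb EG+C\,\mathrm{LP}^{2/3}\,\mathbb E\big[G^{-2/3}(1+G)^2\big].$$
It suffices to bound $\mathbb EG^2$ and $\mathbb EG^{-2/3}$.

If $2^jq\ge2$, then (1) gives $F(2^j\rho)\ge q/2$. Thus $\Pr(\hat\jmath>j)\le e^{-2^jq/2}$, and
$$\mathbb EG^2\le16+\sum_{j:\,2^jq\ge2}(2^{j+1}q)^2e^{-2^jq/2}\le C.$$

If $2^jq<1$, then (1) gives $F(2^j\rho)\le q$. Such a level is not the last permitted one, because that level has $2^j>T/8$. Hence $\hat\jmath=j$ requires an acceptance, and $\Pr(\hat\jmath=j)\le2^jq$. It follows that
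$$\mathbb EG^{-2/3}\le1+\sum_{j:\,2^jq<1}(2^jq)^{1/3}\le C.$$
This proves the first claim.

If $\mathrm{OPT}\ge1$, Fact 2.1 gives $\mathrm{LP}\le C\,\mathrm{OPT}$. Otherwise, regret is at most $\mathrm{OPT}\le\mathrm{OPT}^{2/3}$. The second claim follows. ∎

### EC.3.2. Proof of Theorem 5.2

Posting price one buys $\lfloor B\rfloor$ items and loses at most $s+1\le2s$. This handles $s<L$.

Suppose $s\ge L$. Price one with weight $\rho$ is feasible and has value $1-m$. We may therefore apply Lemma 4.2 to feasible mixtures with values $v\ge1-m$ tending to $q$. The resulting grid mixtures satisfy
$$\sum_kx_k^*(1-f_k)\le1-v^*\le m+18\varepsilon m\le4m.$$
Write $\mathcal R=\mathrm{LP}-\mathbb EA$. The expected number of refusals is
$$\sum_k(1-f_k)\mathbb En_k\le T-\mathbb EA\le s+\mathcal R.$$
Since $K\le CL/\varepsilon$ and $\eta=0$, Lemmas 4.2 and 4.3 give an absolute constant $C_1$ such that
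$$\mathcal R\le C_1\big(L/\varepsilon^2+\varepsilon s+\varepsilon\mathcal R\big).$$
Choose $J_0\ge\max\{8,2C_1\}$ and absorb the last term. Because $s\ge L$, we have $(s/L)^{1/3}\le J\le C(s/L)^{1/3}$. Thus $\mathcal R\le Cs^{2/3}L^{1/3}$. ∎

### EC.3.3. Proof of Theorem 5.3

**Instances.** Choose monetary units so that $B=T-M$. Set
$$\Lambda=\log(T/M),\qquad\varepsilon=\tfrac1{32}\min\{1,(\Lambda/M)^{1/3}\},\qquad K=\lfloor\Lambda/\varepsilon\rfloor.$$
Since $\Lambda\ge\log2$, we have $K\ge16$ and $\varepsilon^2M/K\le2\varepsilon^3M/\Lambda\le1/256$.

For $0\le k\le K$, let $h_k=(M/T)(1+\varepsilon)^k\le1$. For $k\ge1$, let $I_k=(h_{k-1},h_k]$. Describe a price by its discount $h=(1-p)_+$, and define the base instance by
$$F(p)=\frac1{1+\omega(h)},\qquad
\omega(h)=\begin{cases}0,&h=0,\\h_0,&0<h\le h_0,\\h_k,&h\in I_k,\\\infty,&h>h_K.\end{cases}$$
Thus $\omega$ is the odds of refusal. Instance $k\ge1$ replaces $h_k$ by $h_{k-1}$ on $I_k$ and is otherwise unchanged. Each instance is a distribution on $[0,1]$. Write $\mathbb E_0$ and $\mathbb E_k$ for the corresponding expectations.

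**The learner's misses.** A *miss* is a refusal or a pass. Let $\tau$ be the time of the $M$th miss, or $T$ if there are fewer than $M$ misses. Let $Z$ count misses through $\tau$, and let $Z_k$ count those caused by offers with discounts in $I_k$. Let $V$ be the total discount on purchases through $\tau$. Then
$$Z+V\ge M.\tag{12}$$
This is immediate if $Z=M$. Otherwise $\tau=T$, and it follows because spending is at least $T-Z-V$ and at most $T-M$.

In instance $k$, we have $h\le\omega(h)$ outside $I_k$ and $h\le(1+\varepsilon)\omega(h)$ on $I_k$. An offer earns an expected discount of $h/(1+\omega)$ and is refused with probability $\omega/(1+\omega)$. Hence $\mathbb E_kV\le\mathbb E_kZ+\varepsilon\mathbb E_kZ_k$. By (12),
$$T-\mathbb E_kA\ge\mathbb E_kZ\ge\frac M2-\frac\varepsilon2\mathbb E_kZ_k.\tag{13}$$

**Change of measure.** Since $\sum_kZ_k\le M$, some $k$ has $\mathbb E_0Z_k\le M/K$. On $I_k$, the refusal probabilities in the two instances are
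$$u=\frac{h_k}{1+h_k},\qquad u'=\frac{h_{k-1}}{1+h_{k-1}}.$$
They satisfy $0\le u-u'\le\varepsilon u'$ and $u'\le1/2$. Their Bernoulli divergence is therefore
$$\mathrm{kl}(u,u')\le\frac{(u-u')^2}{u'(1-u')}\le2\varepsilon^2u.$$
By the chain rule, the divergence between the histories stopped at $\tau$ is at most $2\varepsilon^2\mathbb E_0Z_k$. Since $0\le Z_k\le M$, Pinsker's inequality gives
$$\mathbb E_kZ_k\le\frac MK+M\sqrt{\frac{\varepsilon^2M}K}\le\frac M8.\tag{14}$$

**An informed policy.** In instance $k$, count a refusal as a saving of one and a purchase at price $1-h_k$ as a saving of $h_k$. Post $1-h_k$ until savings reach $M$, and then post one.

Each initial round saves at least $h_k>M/T$. Thus savings reach $M$ within $T$ rounds on every response sequence. Total spending equals $T$ minus savings, so the policy is feasible.

In each initial round, the expected saving is $u'+(1-u')h_k=(2+\varepsilon)u'$. Total savings are at most $M+1$. The policy therefore has at most $(M+1)/(2+\varepsilon)$ expected misses. By (13) and (14), the learner's regret is at least
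$$\frac M2-\frac{\varepsilon M}{16}-\frac{M+1}{2+\varepsilon}\ge\frac{\varepsilon M}{10}-\frac12.$$
Substituting $\varepsilon$ completes the proof. ∎

### EC.3.4. Proofs of the Corollaries

**Corollary 5.1.** If $B<T/2$, the stated rate is of order $T^{2/3}$, and Theorem 5.1 gives the upper bound. Otherwise, use Theorem 5.2.

For the lower bound, take $M=\lfloor\min\{s,T/2\}\rfloor$ in Theorem 5.3. Then $B/(T-M)\le1$, so Assumption 2.2 holds. Moreover, $M\ge s/4$ and $\log(T/M)\ge\frac13\log(eT/s)$. ∎

**Corollary 5.2.** Given a distribution $F$, let $F'=(N/T)F$, with the remaining mass at infinity. The instance $(F',T,B)$ has the same value of $\mathrm{LP}$ as $(F,N,B)$. By Fact 2.1,
$$\mathrm{OPT}(F,N,B)-C\sqrt N\le\mathrm{OPT}(F',T,B)\le N.$$

Any policy for horizon $T$ yields a policy for horizon $N$ as follows. Independently in each simulated round, forward its action to a real seller with probability $N/T$, and otherwise report a refusal. Stop when the real sellers run out. With $H\sim\mathrm{Bin}(T,N/T)$, stopping loses at most $\mathbb E(H-N)_+\le\sqrt N$ purchases relative to running the original policy on $F'$.

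Apply Theorem 5.3 to the new policy with $M=\lfloor N/2\rfloor$. On the corresponding $F'$, the original policy has regret at least $cN^{2/3}-C\sqrt N$. ∎

### EC.3.5. Proof of Theorem 5.4

Define mixtures over task–price pairs, with values weighted by $w_j$ and one constraint per budget. As in Fact 2.1, $T$ times the best mixture value bounds the optimal reward.

**Discretization.** Let $T\pi_j$ be the smallest budget that covers task $j$. For this task, use $\pi_j$ times the grid
$$\{\varepsilon,2\varepsilon,\ldots,1\}\cup\{(1+\varepsilon)^k:k\ge0,\ (1+\varepsilon)^k\le r\}\cup\{rJ/l:l=1,\ldots,J\}.$$
There are $K\le Cd\log(er)/\varepsilon$ task–price pairs in total.

Consider a feasible mixture and one of its components, with purchase rate $y$ and price $p$. Round $p$ upward.

- If $p\le\pi_j$, keep the purchase rate. Together, these components raise spending under each budget $B_l$ by at most $\varepsilon B_l/T$.
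- If $\pi_j<p\le r\pi_j$, keep the payment rate. The purchase rate falls by at most $\varepsilon y$.
- If $p>r\pi_j$, keep the payment rate, or discard the component if its price exceeds the grid. The purchase rate falls by at most $\varepsilon yp/(r\pi_j)$.

Assigning each task to its smallest budget shows that $\sum yp/\pi_j\le r$. Also $\sum y\le1$. After dividing all weights by $1+\varepsilon$, we have a feasible grid mixture and have lost at most $3\varepsilon$ in value.

**Learning.** Run Algorithm 1 on these pairs with $U^0$, $n_0=1$, the weighted objective, and all $r$ budget constraints. The proof of Lemma 4.3 applies with $w_j$ multiplying each term. In particular, its comparison weights do not increase any planned payment, and (10) concerns one account at a time. The regret is thus at most
$$C(\varepsilon T+K/\varepsilon)\le C\big(\varepsilon T+d\log(er)/\varepsilon^2\big).$$
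If $d\log(er)\le T$, take $J=\max\{8,\lceil(T/(d\log(er)))^{1/3}\rceil\}$. Otherwise, the trivial bound $T$ suffices.

**Lower bound.** Repeat EC.3.3 with $M=\lfloor T/2\rfloor$ and $\varepsilon=\frac1{32}\min\{1,(d\Lambda/M)^{1/3}\}$, still taking $K=\lfloor\Lambda/\varepsilon\rfloor$. Give every task the base distribution. Each alternative changes one interval of one task, so there are $dK$ alternatives and $\varepsilon^2M/(dK)\le1/256$. Equations (12)–(14) hold with $dK$ in place of $K$, and the informed policy uses the changed task. The regret is at least
$$\frac{\varepsilon M}{10}-\frac12\ge cd^{1/3}T^{2/3}-\frac12.\qquad∎$$
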